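# Transitory shocks and persistent tastes in undiscounted dynamic discrete choice

Claude

*Autonomous unpublished manuscript*

## 1 Model set up

This section recalls the mixed model of Rosaia (2019) and poses our question: can its aggregate outcomes distinguish shocks that are redrawn every period from tastes that are drawn once?

There are $n$ states $x\in X$, each with a finite nonempty action set $A(x)$. Let $J$ be the set of feasible pairs $(a,x)$. The transition kernel is $p_a(y|x)$. For $\psi\in\mathbb R^X$ we write $p_a(x)\psi=\sum_y p_a(y|x)\psi_y$ and $p(x)\psi=(p_a(x)\psi)_a$. Action $a$ in state $x$ pays $u_{a,x}+\epsilon_a$, where $\epsilon$ is drawn from $q_x$ independently of the past. We put $q=(q_x)_x$ and $u_x=(u_{a,x})_a$, and use $|\cdot|$ for the sup norm.

**Assumption 1.** *Each $q_x$ has finite first moments.*

Full support is not required. In particular we allow $\epsilon\equiv0$, written $q=0$. The next assumption is maintained whenever the problem is undiscounted.

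**Assumption 2.** *From any state, some sequence of actions leads to any other state with positive probability.*

The surplus $W_x(v)=\mathrm E\max_a(v_a+\epsilon_a)$ is convex and nondecreasing, and $W_x(v+t\mathbf 1)=W_x(v)+t$. For $\beta\in[0,1)$, the value $V^\beta(u)$ is the unique solution of $V_x=W_x(u_x+\beta p(x)V)$.

### 1.1 Outcomes

For $\mu\in\mathbb R^J$ put $\mu(x)=\sum_a\mu_{a,x}$. The *steady state outcomes* form the polytope $\mathscr M$ of probability vectors satisfying

$$\forall y:\quad \mu(y)=\sum_{a,x}p_a(y|x)\mu_{a,x}.\tag{1}$$

We call its extreme points *pure*. With $\sigma^\mu(a|x)=\mu_{a,x}/\mu(x)$ and $W_x^*$ the convex conjugate of $W_x$, the undiscounted problem is

$$w(u)=\max_{\mu\in\mathscr M}\ \mu\cdot u-\sum_x\mu(x)W_x^*(\sigma^\mu(x)).\tag{2}$$

Rosaia states the following under full support. We give a proof because we need the case $q=0$.

**Lemma 3.** *As $\beta\to1$, $(1-\beta)V_x^\beta(u)\to w(u)$. Moreover, some $\psi$ satisfies $w(u)+\psi_x=W_x(u_x+p(x)\psi)$ for all $x$.*

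*Proof.* Since $(1-\beta)V^\beta$ is bounded, $V^\beta_x\ge p_a(x)V^\beta-C$ for all $(a,x)$, with $C$ independent of $\beta$. So $f=V^\beta-\min_xV_x^\beta$ satisfies $p_a(y|x)f_y\le f_x+C$. Starting from a zero of $f$, Assumption 2 bounds $f$ uniformly in $\beta$.

Any limit point $(g,\psi)$ of $((1-\beta)\min_x V_x^\beta,f)$ solves $g+\psi_x=W_x(u_x+p(x)\psi)$. Fenchel's inequality and (1) show that the objective in (2) is at most $g$. Equality holds at a stationary outcome of choice probabilities $\sigma(x)\in\partial W_x(u_x+p(x)\psi)$. Hence $g=w(u)$. $\square$

Every maximizer in (2) is a subgradient of the convex, 1-Lipschitz function $w$. For almost every $u$ the maximizer is therefore unique and equals $\mu(u)=\nabla w(u)$. When $q=0$ we denote it by $\mu^0(u)$.

In the discounted problem with initial distribution $\iota$, the outcome is the vector $(1-\beta)\sum_t\beta^t\Pr(a_t=a,x_t=x)$ under an optimal policy. It is likewise the gradient of $(1-\beta)\,\iota\cdot V^\beta(u)$.

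### 1.2 Populations

**Definition 4.** A *population* is a pair $(q,G)$, where $G$ is a distribution on $\mathbb R^J$. Each agent draws tastes $\eta\sim G$ once, and solves the problem with payoffs $u+\eta$ and shocks $q$. The *aggregate outcome* is
$$\bar\mu(u)=\int\mu(u+\eta)\,G(d\eta).$$
The population is *frozen* if $q=0$.

This is the model of Rosaia (2019, Section 4), written without barycentric coordinates. The aggregate outcome is defined for almost every $u$, and for every $u$ if $G$ has a density or the shocks are logit. Equalities between aggregate outcomes are meant wherever both sides are defined.

In a static model only $\eta+\epsilon$ matters. In a dynamic model the two terms have different roles: an agent steers toward the states where her $\eta$ is high, whereas future shocks affect her only through option values. One might therefore expect aggregate responses to payoffs and transitions to separate the two.

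We show that in general they do not.

- One static function of a population determines its aggregate outcome for all payoffs, kernels and discount factors (Theorem 7).
- A dynamic logit with Gumbel state effects is indistinguishable from a frozen population with i.i.d. Gumbel tastes (Theorem 8).
- Any two shock distributions are indistinguishable under suitable distributions of tastes (Theorem 14).
- For almost every kernel, we determine exactly which populations share an aggregate outcome (Theorem 18).

Kasahara and Shimotsu (2009), Hu and Shum (2012) and Bunting (2022) identify persistent heterogeneity from individual panels. Panels do separate our populations, since a frozen agent facing no ties always takes the same action in the same state. Our results concern aggregate frequencies.

## 2 The equivalence problem

In this section we reduce the comparison of two populations to a condition involving no dynamics.

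**Definition 5.** The *signature* of $(q,G)$ is
$$H(v)=\Pr\big(W_x(v_x+\eta_x)\le0\text{ for all }x\big),\qquad v\in\mathbb R^J.$$
We write $(q,G)\sim(q',G')$ if the signatures coincide.

Adding an independent taste component $\zeta\sim K$ replaces $H(v)$ by $\mathrm EH(v+\zeta)$. Thus

$$(q,G)\sim(q',G')\ \Longrightarrow\ (q,G*K)\sim(q',G'*K).\tag{3}$$

### 2.1 Random fixed points

The signature gives the law of the Bellman operator at deterministic continuation values. The difficulty is that an agent's continuation value depends on her tastes, including her tastes at the current state, to which she may return. The next lemma removes this difficulty. Its proof combines the change of variables behind the Kac–Rice formula (see Azaïs and Wschebor 2009) with multilinearity of the determinant.

**Lemma 6.** *Let $F,F'$ be jointly measurable random maps of $\mathbb R^n$, both contractions of modulus $\beta<1$. Suppose that, for all $z^1,\dots,z^n\in\mathbb R^n$, the vectors $(F_i(z^i))_{i\le n}$ and $(F'_i(z^i))_{i\le n}$ have the same law. Then the fixed points of $F$ and $F'$ have the same law.*

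*Proof.* The map $\Psi(z)=z-F(z)$ is a Lipschitz bijection whose inverse is $(1-\beta)^{-1}$-Lipschitz. Wherever it is differentiable, $\det D\Psi>0$, because $DF$ has norm less than one.

Let $\gamma$ be independent of $F$, with i.i.d. centered normal coordinates of variance $s^2$ and distribution function $N_s$. Put $Z_s=\Psi^{-1}(\gamma)$. Conditionally on $F$, this vector has density

$$\det D\Psi(z)\prod_iN_s'(\Psi_i(z))=\det\big[\partial_j(N_s\circ\Psi_i)(z)\big]_{i,j}.$$

By the theorems of Rademacher and Fubini, for almost every $z$ the map $\Psi$ is almost surely differentiable at $z$. The difference quotients of $N_s\circ\Psi_i$ are bounded by a deterministic constant. So the unconditional density of $Z_s$ is, almost everywhere,

$$\lim_{h\to0}h^{-n}\sum_\rho\operatorname{sgn}(\rho)\,\mathrm E\prod_i\Big[N_s\big(\Psi_i(z+he_{\rho(i)})\big)-N_s\big(\Psi_i(z)\big)\Big],$$

where $\rho$ ranges over permutations. After expanding the product, every expectation has the form $\mathrm E\prod_iN_s(z_i^i-F_i(z^i))$ with deterministic $z^1,\dots,z^n$. Hence $Z_s$ has the same law for $F$ and $F'$. As $s\to0$, it converges in probability to the fixed point $\Psi^{-1}(0)$. $\square$

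### 2.2 Values and aggregate outcomes

**Theorem 7.** *Two populations have the same signature if and only if, for every $p$, $u$ and $\beta\in[0,1)$, they give the same law to the vector $V^\beta(u+\eta)$. In that case, for every $p$ and $u$, they also give the same law to $w(u+\eta)$, and they have the same aggregate outcome, with or without discounting.*

*Proof.* Put $F_x(z)=W_x(u_x+\eta_x+\beta p(x)z)$. Then
$$\Pr\big(F_x(z^x)\le t_x\ \forall x\big)=H(v),\qquad v_x=u_x+\beta p(x)z^x-t_x\mathbf 1.$$
Equal signatures therefore give equal laws of $V^\beta(u+\eta)$, by Lemma 6. For the converse take $\beta=0$. The statement about $w$ follows from Lemma 3.

Since $w$ is 1-Lipschitz, the function
$$\bar w(u)=\mathrm E[w(u+\eta)-w(\eta)]=\int\big[\Pr(w(u+\eta)>t)-\Pr(w(\eta)>t)\big]dt$$
is finite. The last expression shows that it is common to both populations. By dominated convergence, $\bar\mu=\nabla\bar w$ wherever $\bar\mu$ is defined. In the discounted case replace $w$ by $(1-\beta)\,\iota\cdot V^\beta$. $\square$

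No independence of tastes across states is needed. Deleting actions does not separate the populations either: equal signatures mean that $(W_x(v_x+\eta_x))_x$ has the same law for each $v$, and we may send the deleted coordinates of $v$ to $-\infty$.

## 3 The logit model

In this section we construct a family of equivalent populations along which logit shocks vanish.

Let $q^s$ denote i.i.d. mean-zero logit shocks of scale $s$, so that $W_x(v)=s\log\sum_ae^{v_a/s}$, and let $q^0=0$. A standard Gumbel variable has distribution function $\exp(-e^{-t})$. For $s\in(0,1]$ let $G^s$ be the law of

$$\eta_{a,x}=s\,(\gamma_x+\log S_{a,x}).$$

Here all variables are independent, the $\gamma_x$ are standard Gumbel, and the $S_{a,x}$ are positive stable, with $\mathrm Ee^{-tS}=\exp(-t^s)$. This is the decomposition used by Cardell (1997) for the nested logit, with the common and individual components exchanged. Under $G^1$ we have $\eta_{a,x}=\gamma_x$, a state effect. Let $G^0$ make all the $\eta_{a,x}$ i.i.d. standard Gumbel.

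**Theorem 8.** *For any distribution $K$, the populations $(q^s,G^s*K)$, $0\le s\le1$, have the same signature. They therefore have the same distribution of values and the same aggregate outcome, for all payoffs, kernels and discount factors.*

*Proof.* For $s>0$, conditioning on the stable variables gives
$$\Pr\big(W_x(v_x+\eta_x)\le0\big)=\mathrm E\exp\Big(-\sum_aS_{a,x}e^{v_{a,x}/s}\Big)=\exp\Big(-\sum_ae^{v_{a,x}}\Big).$$
For $s=0$ the same value is immediate. Multiply over states, and apply (3) and Theorem 7. $\square$

Under every $G^s$, each $\eta_{a,x}$ is standard Gumbel, and two tastes at the same state have correlation $s^2$. So transitory noise of scale $s$ exactly offsets a taste correlation of $s^2$.

The closest earlier result is an observation of Comets, recorded by Corwin (2023). It states that last passage percolation with Gumbel edge weights has the law of the free energy of a log-gamma polymer. This is the comparison of $s=0$ with $s=1$ for deterministic transitions on an acyclic lattice. Its proof is an induction over the lattice, which is unavailable when states recur, and Corwin asks for extensions. Theorem 8 allows cycles, stochastic transitions and discounting.

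The following consequence has no acyclic counterpart and, to our knowledge, is new.

**Corollary 9.** *Give the edges of a strongly connected directed graph the weights $u_{xy}+\gamma_{xy}$, with $\gamma_{xy}$ i.i.d. standard Gumbel. The largest mean weight of a cycle is distributed as the logarithm of the Perron root of the matrix with entries $e^{\gamma_x+u_{xy}}$ on edges and zero elsewhere. For the complete graph with loops and $u=0$, it is distributed as $\log\sum_xe^{\gamma_x}$.*

*Proof.* Let the actions at $x$ be its outgoing edges. Without shocks, $w$ is the largest cycle mean. With shocks $q^1$, exponentiating the equation in Lemma 3 shows that $e^w$ is an eigenvalue with positive eigenvector $e^\psi$. Apply Theorem 8. In the last case the matrix has rank one. $\square$

### 3.1 Random utility and gross substitutes

Rosaia shows that the undiscounted model shares the convex duality of static discrete choice, and remarks that gross substitutes can nevertheless fail. A frozen population is an actual static random utility model: its alternatives are the pure outcomes $\mu_i$, with utilities $\mu_i\cdot u+\mu_i\cdot\eta$. Theorem 8 thus gives the following.

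**Corollary 10.** *Suppose the pure outcomes are affinely independent. For every $K$, the barycentric coordinates of the aggregate outcome of $(q^1,G^1*K)$ are the choice probabilities of a static additive random utility model. In particular, they satisfy weak gross substitutes.*

The state effects cannot be dropped in general. In one class of problems we can say exactly when they can. In a *commitment problem*, an agent at a hub state chooses among $d\ge2$ actions. Action $i$ returns her to the hub after $\ell_i$ periods, through states of its own where she has no choice. The pure outcomes are the $d$ loops.

**Theorem 11.** *In a commitment problem with $L=\max_i\ell_i$, the undiscounted logit model without mixing has the aggregate outcome of some frozen population if and only if*
$$\sum_i(L-\ell_i)\le L.$$

*Proof.* Normalize the scale to one, and let $v_i$ be the mean payoff on loop $i$. Lemma 3 gives $\sum_ie^{\ell_i(v_i-w)}=1$. The weight of loop $i$ is $\alpha_i=\partial w/\partial v_i$, which is proportional to $\ell_ie^{\ell_i(v_i-w)}$.

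Put $r_i=\ell_i/L$, $c_i=e^{\ell_iv_i}$ and $f(t)=\sum_ic_it^{r_i}$. Let $Y(z)$ be the inverse of $f$, so that $w=-L^{-1}\log Y(1)$. We have $\partial_{c_i}Y=-Y^{r_i}\partial_zY$. For a set $S$ of $k$ indices and $r_S=\sum_{i\in S}r_i$, induction gives
$$\Big(\prod_{i\in S}\partial_{c_i}\Big)\log Y=(-1)^k\,\partial_z^kY^{r_S}/r_S.$$
Hence

$$(-1)^{k-1}\Big(\prod_{i\in S}\partial_{v_i}\Big)w\quad\text{has the sign of}\quad\partial_z^kY^{r_S}\big|_{z=1}.\tag{4}$$

*Necessity.* In a frozen population, $\alpha_i$ is a joint distribution function in the variables $v_i-v_j$. So the left side of (4) is nonnegative. If $\sum_i(1-r_i)>1$, take a minimal $S$ with $\sum_{i\in S}(1-r_i)>1$. Then $k-2<r_S<k-1$. Set $c_j=1$ for a longest loop and let the other $c_i$ tend to zero. By the implicit function theorem, $Y(z)\to z$ with all derivatives near $z=1$. The right side of (4) then tends to $r_S(r_S-1)\cdots(r_S-k+1)<0$, a contradiction.

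*Sufficiency.* Now $\lambda=\sum_ir_i=d-1+\theta$ with $\theta\ge0$. Let $y=Y(1)$ and $g(t)=(f(t)-f(y))/(t-y)$. For $0<r<1$,
$$\frac{t^r-y^r}{t-y}=\frac{\sin\pi r}{\pi}\int_0^\infty\frac{s^r\,ds}{(t+s)(y+s)}.$$
So $g$ is a Stieltjes function, that is, it has the form $b+\int_{[0,\infty)}(t+s)^{-1}\rho(ds)$ with $b,\rho\ge0$. If $g\neq0$ is Stieltjes then so is $1/g(1/t)$, and Stieltjes functions are completely monotone (Schilling, Song and Vondraček 2012, Chapters 2 and 7). Thus the product $F(t)=t^{-\theta}g(1/t)^{-d}$ is completely monotone.

Lagrange inversion and the identity $\partial_t^m[t^{m-1}F(1/t)]=(-1)^mt^{-m-1}F^{(m)}(1/t)$ yield
$$\partial_z^dY^\lambda\big|_{z=1}=\lambda\,\partial_t^{d-1}\big[t^{d-2}F(1/t)\big]_{t=y}\ge0.$$

By (4), the function $h\mapsto\alpha_d(-h,0)$ on $\mathbb R^{d-1}$ has a nonnegative full mixed derivative. It tends to zero when any $h_i\to-\infty$, and to one when all $h_i\to\infty$. It is therefore the distribution function of some $(\eta_1,\dots,\eta_{d-1})$ with a density.

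Give these tastes to the first $d-1$ loops of a frozen population, and set $\eta_d=0$. Its surplus has the same $v_d$-derivative as $w$, so the difference of the two gradients does not depend on $v_d$. That difference vanishes as $v_d\to\infty$, so it is zero. $\square$

For example, the logit with commitment lengths $1,2,3$ is a static random utility model, and the logit with lengths $1,2,3,4$ is not.

## 4 Mixing with general shocks

In this section we show that the confounding in Theorem 8 occurs for every shock distribution. We first represent the shocks by a signed distribution of tastes, and then add enough heterogeneity to make it positive.

Fix a state with $d$ actions and drop its subscript. For a finite signed measure $\nu$ on $\mathbb R^d$, write $f_\nu(v)=\nu\{\eta:v+\eta\le0\}$ and $\hat\nu(\xi)=\int e^{i\xi\cdot\eta}\,\nu(d\eta)$.

**Lemma 12.** *Let $\gamma$ be a standard normal scalar. There is a unique finite signed measure $\nu$ such that*
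$$\forall v:\quad\Pr\big(W(v+\gamma\mathbf 1)\le0\big)=f_\nu(v).$$
*It has total mass one. If $\epsilon$ has finite second moments, $|\nu|$ has finite first moments.*

*Proof.* The function $f_\nu$ determines $\nu$, so these functions form a Banach space $\mathscr B$ under the total variation norm of $\nu$. Translations are isometries, and norm convergence implies pointwise convergence. The product $f_\nu f_{\nu'}$ corresponds to the image of $\nu\otimes\nu'$ under the coordinatewise maximum. Thus $\mathscr B$ is a Banach algebra.

Let $m(v)=\max_av_a$ and $o_t(v)=1\{m(v)\le t\}$. The function $o_t$ corresponds to a point mass. So $b=o_1-o_0$, the indicator of $\{0<m\le1\}$, has norm $2$. On that set,
$$m(v+\epsilon)=1+|\epsilon|-\int_{-|\epsilon|}^{1+|\epsilon|}o_t(v+\epsilon)\,dt.$$
Take expectations and put $c=\mathrm E|\epsilon|$. We get $bW=b(1+c-g)$, where $g\in\mathscr B$ has norm $1+2c$. Consequently $bW^k=b(1+c-g)^k$ lies in $\mathscr B$, with
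$$\|bW^k\|\le2M^k,\qquad M=2+3c.$$

The function $\chi(t)=\Pr(\gamma+t\le0)$ extends to an entire function. For $j\in\mathbb Z$, let $c_{jk}$ be the Taylor coefficients of $\chi-1\{j<0\}$ at $j$. Considering each set $\{j<m\le j+1\}$ separately, we obtain
$$\chi(W(v))=o_0(v)+\sum_{j\in\mathbb Z}\sum_{k\ge0}c_{jk}\,(bW^k)(v-j\mathbf 1).$$
On the circle $|z-j|=2M$, Gaussian decay gives $|\chi(z)-1\{j<0\}|\le Ce^{-j^2/4}$, with $C$ depending only on $M$. By Cauchy's estimate, $|c_{jk}|\le Ce^{-j^2/4}(2M)^{-k}$. The series therefore converges absolutely in $\mathscr B$, which gives $\nu$. Letting $v=-t\mathbf 1$ with $t\to\infty$ shows that its mass is one.

For the last claim use the norm $\int(1+|\eta|)\,d|\nu|$. It is submultiplicative, and it is finite for $g$ when $\mathrm E|\epsilon|^2<\infty$. Translation by $j\mathbf 1$ increases it by a factor of at most $1+|j|$. The same argument then applies with larger constants. $\square$

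Ruzsa and Székely (1983) proved that an integrable function with positive integral becomes nonnegative after convolution with a suitable nonnegative function. We need a version that also controls the Fourier transform.

**Lemma 13.** *If $\nu$ is a finite signed measure of mass one, there is a positive probability density $\lambda$ such that $\nu*\lambda>0$ and $\hat\lambda$ has no zeros. If $|\nu|$ has finite first moments, so does $\lambda$.*

*Proof.* Let $\kappa$ be the $N(0,R^2I)$ density, and let $h$ be the density proportional to $\exp(-\sum_a|y_a|/R)$. Then $\kappa*h\ge ch$, where $c=\int\kappa(y)\exp(-\sum_a|y_a|/R)\,dy$ does not depend on $R$.

Put $r=\nu*\kappa-\kappa$. By dominated convergence,
$$\|r\|_1\le\int\|\kappa(\cdot-\eta)-\kappa\|_1\,d|\nu|(\eta)\to0\quad\text{as }R\to\infty.$$
Choose $R$ so that $\rho=|r|/c$ has integral less than one. Let $S=\sum_{k\ge0}\rho^{*k}$, where $\rho^{*0}$ is the point mass at zero. Then
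$$\nu*\kappa*h*S=(\kappa+r)*h*S\ge c\,h*(S-\rho*S)=ch>0.$$
Take $\lambda$ proportional to $\kappa*h*S$. Its transform is proportional to $\hat\kappa\hat h/(1-\hat\rho)$, which has no zeros. The moment claim follows from $\int|y|\rho^{*k}\le k\|\rho\|_1^{k-1}\int|y|\rho$. $\square$

Restoring the state subscripts, and writing $\xi(x)=\sum_a\xi_{a,x}$, define
$$\phi_q(\xi)=\prod_xe^{\xi(x)^2/2}\,\hat\nu_x(\xi_x),\qquad\xi\in\mathbb R^J.$$
For $q=0$ this function equals one.

**Theorem 14.** *For every $q$ there are distributions $\Lambda_q,\Theta_q$ with positive densities such that*
$$(q,\Lambda_q)\sim(0,\Theta_q),\qquad\hat\Theta_q=\phi_q\hat\Lambda_q,$$
*and $\hat\Lambda_q$ has no zeros.*

*Consequently, for any shock distributions $q^{(1)},\dots,q^{(m)}$ there are taste distributions $G^{(1)},\dots,G^{(m)}$ such that all the populations $(q^{(i)},G^{(i)})$ have the aggregate outcome of one frozen population, for all payoffs, kernels and discount factors. If the shocks have finite variances, the tastes can be taken to have finite means.*

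*Proof.* Apply Lemma 13 to each $\nu_x$. Let $\Lambda_q$ be the law of $(\gamma_x\mathbf 1+\zeta_x)_x$, where the $\gamma_x$ are standard normal, $\zeta_x\sim\lambda_x$, and all are independent. Let $\Theta_q=\bigotimes_x(\nu_x*\lambda_x)$. By Lemma 12, the signature of $(q,\Lambda_q)$ is $\prod_xf_{\nu_x*\lambda_x}(v_x)$, which is the signature of $(0,\Theta_q)$. The statements about transforms follow from the construction.

Now let $G^{(i)}$ be the convolution of $\Lambda_{q^{(i)}}$ with all the $\Theta_{q^{(j)}}$, $j\ne i$. By (3), each population is equivalent to $(0,\Theta_{q^{(1)}}*\cdots*\Theta_{q^{(m)}})$. Apply Theorem 7. $\square$

Adding independent standard normal state effects to $(q,G)$ turns its signature into $f_{G*\nu}$, where $\nu=\bigotimes_x\nu_x$. So equivalent populations have the same $\hat G\phi_q$. A standard Gumbel variable has characteristic function $\Gamma(1-it)$, and comparing $s=0$ with $s=1$ in Theorem 8 gives, for the logit,

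$$\phi_{q^1}(\xi)=\prod_x\frac{\prod_a\Gamma(1-i\xi_{a,x})}{\Gamma(1-i\xi(x))}.\tag{5}$$

## 5 Identification and inversion

In this section we fix the kernel and determine what the undiscounted function $u\mapsto\bar\mu(u)$ reveals about $(q,G)$.

Let $T$ be the space of $\xi\in\mathbb R^J$ that satisfy (1) and sum to zero. Since $\mathscr M$ has a strictly positive element, $T$ is spanned by differences of outcomes. Define the $n\times n$ matrix
$$Q(\xi)_{xy}=\sum_a\xi_{a,x}\big(1\{x=y\}-p_a(y|x)\big).$$

**Definition 15.** The kernel is *regular* if $Q(\xi)$ has rank $n-1$ for some $\xi\in T$.

We use the Markov chain tree theorem in the following form. For a stochastic matrix $P$, let $\tau_x$ be the minor of $I-P$ obtained by deleting row and column $x$. These minors are nonnegative. If $P$ has a single recurrent class, they are a positive multiple of its stationary distribution. Otherwise they all vanish. We call a policy *unichain* if its transition matrix has a single recurrent class.

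**Lemma 16.** *The kernel is regular if $p_a(x|x)=1$ for some $(a,x)$. If some state has at least two actions, almost every kernel is regular.*

*Proof.* For the first claim take a strictly positive $\mu\in\mathscr M$, with transition matrix $P$, and put $\xi=\mu-e_{a,x}\in T$. Then $Q(\xi)=\operatorname{diag}(\mu(y))_y\,(I-P)$, and $P$ is irreducible.

For the second claim let $x$ have at least two actions, and fix a deterministic policy choosing $a$ at $x$. Let $\xi(p)$ be the outcome of uniform randomization minus the outcome of this policy. By the tree theorem, $\xi(p)$ is rational in $p$. It is well defined at all positive kernels. It is also well defined at the kernel where $(a,x)$ stays at $x$ and every other pair moves uniformly. There the first argument gives rank $n-1$. So some minor of order $n-1$ of $Q(\xi(p))$ is a nonzero rational function of $p$. $\square$

We treat frozen populations first. Write $(f\star K)(u)=\int f(u+\eta)K(d\eta)$.

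**Lemma 17.** *Let $K,K'$ be distributions with densities. If $\hat K=\hat K'$ on $T$, then $\mu^0\star K=\mu^0\star K'$. The converse holds if the kernel is regular.*

*Proof.* The first claim holds because $\mu^0(u)$ depends only on the orthogonal projection of $u$ on $T$. For the converse we may assume $T\ne\{0\}$.

*Step 1: a partition into cones.* Fix a state $x_0$. Read $z\in\mathbb R^X$ as a pair $(g,\psi)$, with $g=z_{x_0}$, $\psi_{x_0}=0$ and $\psi_x=z_x$ otherwise. Put
$$(Bz)_{a,x}=g+\psi_x-p_a(x)\psi.$$
The range of $B$ is $T^\perp$.

For a deterministic policy $\pi$ with transition matrix $P_\pi$, let $B_\pi$ consist of the rows $(\pi(x),x)$ of $B$. This is $I-P_\pi$ with column $x_0$ replaced by ones. Since $I-P_\pi$ has zero row sums, its cofactors are constant along each row, so $\det B_\pi=\sum_x\tau_x(\pi)$. For unichain $\pi$ with outcome $\mu_\pi$, define
$$C_\pi=\{Bz-t:\ z\in\mathbb R^X,\ t\ge0,\ t_{\pi(x),x}=0\ \forall x\}.$$
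As $\mu\cdot(Bz-t)=g-\mu\cdot t$ on $\mathscr M$, the outcome $\mu_\pi$ is optimal on $C_\pi$.

Almost every $u$ has a unique optimal outcome and avoids the boundaries of these cones. We claim that such a $u$ lies in exactly one cone. By Lemma 3 with $q=0$, we can write $u=Bz-t$, with $t\ge0$ vanishing on some policy $\pi$. Each recurrent class of $\pi$ yields an optimal outcome, so $\pi$ is unichain.

Suppose also that $u=Bz'-t'\in C_{\pi'}$. Then $g=g'$ and $\mu_\pi=\mu_{\pi'}$. The difference $f=\psi'-\psi$ satisfies $P_\pi f\le f\le P_{\pi'}f$. Iterating and averaging, $f$ is bounded on both sides by its mean under the common stationary distribution. So $f$ is constant and $t=t'$. Since $t$ is positive off $\pi$, we get $\pi=\pi'$.

*Step 2: an identity for $\mu^0$.* Let $\varphi$ be a Schwartz function and $\partial^J=\prod_{j\in J}\partial_j$. Changing variables to $(z,t)$ and integrating out $t$,
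$$\int_{C_\pi}\partial^J\varphi=\det B_\pi\int\Big(\prod_y\partial_{\pi(y),y}\,\varphi\Big)(Bz)\,dz.$$
The tree theorem gives $\det B_\pi\cdot(\mu_\pi)_{a,x}=\tau_x(\pi)1\{\pi(x)=a\}$. Let $\tau_x(\xi)$ be the minor of $Q(\xi)$ without row and column $x$. Multilinearity in the rows gives
$$\Pi_{a,x}(\xi):=\sum_{\pi:\,\pi(x)=a}\tau_x(\pi)\prod_y\xi_{\pi(y),y}=\xi_{a,x}\,\tau_x(\xi),$$
where policies that are not unichain contribute zero. Summing over the cones,

$$\int\mu^0_{a,x}\,\partial^J\varphi=\int\big(\Pi_{a,x}(\partial)\varphi\big)(Bz)\,dz.\tag{6}$$

*Step 3: inversion.* Take $\varphi(u)=\int e^{-i\xi\cdot(u-\eta)}h(\xi)\,d\xi$, with $h$ a Schwartz function. By Fourier inversion on $T^\perp$, the right side of (6) is a nonzero constant times
$$\int_T\Pi_{a,x}(\xi)e^{i\xi\cdot\eta}h(\xi)\,d\xi.$$
Now integrate (6) in $\eta$ against $K-K'$. If $\mu^0\star K=\mu^0\star K'$, the left side vanishes. Since $h$ is arbitrary,
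$$\xi_{a,x}\,\tau_x(\xi)\,\big(\hat K(\xi)-\hat K'(\xi)\big)=0\qquad\text{for all }\xi\in T,\ (a,x)\in J.$$
For $\xi\in T$, both the rows and the columns of $Q(\xi)$ sum to zero, so all its cofactors coincide. By regularity their common value is a nonzero polynomial on $T$. Hence $\hat K=\hat K'$ on a dense subset of $T$, and by continuity on all of $T$. $\square$

**Theorem 18.** *Two populations $(q,G)$ and $(q',G')$ have the same aggregate outcome at all payoffs if*
$$\hat G\,\phi_q=\hat G'\,\phi_{q'}\quad\text{on }T.$$
*If the kernel is regular, this condition is also necessary.*

*Proof.* Put $\Lambda=\Lambda_q*\Lambda_{q'}$, $K=G*\Theta_q*\Lambda_{q'}$ and $K'=G'*\Theta_{q'}*\Lambda_q$. By (3) and Theorems 7 and 14,
$$\bar\mu\star\Lambda=\mu^0\star K,\qquad\bar\mu'\star\Lambda=\mu^0\star K'.$$
Wiener's Tauberian theorem states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Applied to the density of $\Lambda$, it shows that $\bar\mu=\bar\mu'$ almost everywhere if and only if $\mu^0\star K=\mu^0\star K'$. Equality almost everywhere gives $\bar w=\bar w'$, and hence equality wherever both outcomes are defined. Finally,
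$$\hat K-\hat K'=(\hat G\phi_q-\hat G'\phi_{q'})\,\hat\Lambda,$$
so the result follows from Lemma 17. $\square$

Since (5) has no zeros, we obtain the following.

**Corollary 19.** *If the kernel is regular and the shocks are known to be standard logit, the function $\bar\mu$ identifies the joint law of the taste differences $(\mu-\mu')\cdot\eta$, for $\mu,\mu'\in\mathscr M$, and nothing more about $G$.*

Rosaia (2019, Theorem 25) recovers mean payoffs from one aggregate outcome when the mixing distribution is known. Corollary 19 recovers that distribution from the whole outcome function. Some condition on the kernel is needed: if transitions do not depend on actions, $\bar\mu$ depends only on the separate laws of the $\eta_x$.

When $q$ is unknown and the kernel is regular, the identified set consists exactly of the factorizations of one function on $T$ as $\hat G\phi_q$. Aggregate outcomes can then identify the shocks only through restrictions on $(q,G)$ that single out a factorization.

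## References

Azaïs, J.-M. and M. Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bunting, J. (2022). Continuous permanent unobserved heterogeneity in dynamic discrete choice models. arXiv:2202.03960.

Cardell, N. S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* 13.

Corwin, I. (2023). Francis Comets' Gumbel last passage percolation. arXiv:2306.17060.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Rosaia, N. (2019). Undiscounted dynamic discrete choice and regularized Koopmans problems. Manuscript, Harvard University.

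Ruzsa, I. Z. and G. J. Székely (1983). Convolution quotients of nonnegative functions. *Monatshefte für Mathematik* 95.

Schilling, R., R. Song and Z. Vondraček (2012). *Bernstein Functions*, 2nd edition. De Gruyter.
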